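# Euclidean Normalization is Necessary and Sufficient for Balanced Patch-level Routing in Mixture-of-Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

In a patch-level mixture-of-experts (pMoE) layer, each expert keeps the $l$ patches out of $n$ that score highest under a linear router. A patch kept by no expert is dropped. We ask when linear routers can treat all patches equally. For any $n$ distinct unit vectors, in any dimension and for every $l$, we construct a random router that selects each patch with probability exactly $l/n$. Consequently, $(n/l)(1+\ln l)$ experts suffice to drop nothing, and the logarithm is necessary. We also prove the converse: in dimension $d\ge3$, ellipsoids are the only convex surfaces on which exact balance is always possible. For every $p\ne2$, some $\ell_p$-normalized inputs need a capacity factor exponential in $d$ before half of their patches are routed. As an application, we build routers that deliver the class-discriminative patterns to experts without using labels or any separation between patterns.

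## 1 Introduction

A mixture-of-experts (MoE) layer saves computation by showing each expert only part of the input. The patch-level MoE (pMoE) analyzed by Chowdhury et al. (2023) follows the expert-choice rule of Zhou et al. (2022). Each of its $k$ experts scores the $n$ patches with a linear function and keeps the best $l$. All experts therefore have the same load, but some patches may be selected many times while others are dropped. Zhang et al. (2026) report that 20–32% of tokens are dropped in the first layer of their expert-choice language models.

Chowdhury et al. (2023) prove that a router trained on labels keeps the class-discriminative patch once $l$ reaches a data-dependent threshold $l^*$. Before labels are seen, however, any patch might be the important one. An expert that could take arbitrary subsets would give every patch the probability $l/n$. A linear router can only take subsets cut off by a hyperplane. This leads to our question:

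> *When can linear routers give every patch the same probability $l/n$ of being selected?*

The answer lies in an assumption of their data model that looks like a convenience: the patches are unit vectors. We prove three results.

**1. Exact balance on the sphere.** Start from a Gaussian gating kernel and move it in the direction of a random patch until that patch has rank $l$. This router selects every patch with probability exactly $l/n$, however the patches are arranged.

**2. No other normalization has this property.** For $d\ge3$, all finite subsets of the boundary of a convex body can be balanced if and only if the body is an ellipsoid. On the $\ell_p$ sphere with $p\neq2$, the loss can be exponential in $d$.

**3. Routing without labels.** In the data model of Chowdhury et al. (2023), $O(n/(\lambda l))$ routers built from unlabeled patches deliver each discriminative pattern to a fixed expert on all but a $\lambda$ fraction of its class. This holds for every $l$, including $l<l^*$.

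## 2 Related Works

**Load balancing in MoE.** When tokens choose experts, the difficulty is to equalize the loads of the experts. This can be done by solving an assignment problem (Lewis et al., 2021) or, up to ties, by adding biases to the scores (Aurenhammer et al., 1998). Expert choice moves the imbalance to the tokens. We know of no earlier characterization of the inputs on which linear expert-choice routers can remove it.

**Inscribed polytopes and covers of limited capacity.** Steinitz (1928) showed that an independent set in the graph of a 3-polytope inscribed in a sphere contains at most half of the vertices. Grünbaum & Jucovič (1974) extended this to all dimensions; see Padrol & Ziegler (2015). Their proof matches solid angles by a reflection and is in essence the case $l=2$ of Theorem 4.2. We borrow that reflection and observe that it preserves every rank. Dillencourt (1990) proved a related matching theorem for planar Delaunay triangulations.

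For general $l$, the closest work is by Solé Pi (2022). He covers a nondegenerate $n$-point set by $O_d(n/l)$ homothets of a convex body, each containing at most $l$ points. For balls this also follows from the Besicovitch covering theorem, with a constant exponential in $d$. Stereographic projection turns such balls into sets selected by routers. Our bounds for routers have no dependence on $d$, and the fractional bound is exact. Edelsbrunner et al. (2024) prove a different exact covering identity, for simplices whose circumspheres enclose a given number of points. To our knowledge, the converse in Theorem 4.4 has no predecessor.

## 3 Problem Formulation

### 3.1 Routing Model

A *batch* consists of $n$ distinct patches $x_1,\dots,x_n\in\mathbb R^d$. Let $1\le l<n$. A gating kernel $w\in\mathbb R^d$ *selects* the $l$-element set $J(w)\subset[n]$ if

$$\min_{j\in J(w)}\langle w,x_j\rangle>\max_{j\notin J(w)}\langle w,x_j\rangle .$$

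For a given batch we consider only kernels that select a set, so the routing is determined by the scores and not by a tie-breaking rule. A pMoE with kernels $w_s$, experts $\phi_s$ and gating values $G_{j,s}$ computes

$$f_M(x)=\sum_{s=1}^k\frac1l\sum_{j\in J(w_s)}G_{j,s}\,\phi_s(x_j).$$

Patch $j$ is *dropped* if it belongs to no $J(w_s)$. The *capacity factor* $c=kl/n$ is the average number of expert evaluations per patch.

A batch is **$l$-balanced** if some random kernel $w$ satisfies

$$\mathbb P[j\in J(w)]=l/n\qquad\text{for all }j\in[n].$$

These probabilities always sum to $l$, so $l/n$ is the best possible uniform guarantee. With unit gating values, an expert behind a balanced router is an unbiased estimator of the average-pooling network $\frac1n\sum_j\phi(x_j)$.

If a batch is not balanced, the minimax theorem gives a prior on the location of the important patch under which every linear router does worse than a blind choice of $l$ patches.

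### 3.2 Routing Algorithms

Let $\mathbb S$ be the Euclidean unit sphere in $\mathbb R^d$, and let $g\sim\mathcal N(0,I_d)$. For distinct $a,x\in\mathbb S$, define

$$\tau_a(x)=\frac{\langle g,x-a\rangle}{1-\langle a,x\rangle}=2\Big\langle g,\frac{x-a}{\|x-a\|_2^2}\Big\rangle. \tag{1}$$

Then

$$\langle g+ta,\;x-a\rangle=(1-\langle a,x\rangle)\,(\tau_a(x)-t). \tag{2}$$

Thus $x$ outscores the *pivot* $a$ under the kernel $g+ta$ exactly when $t<\tau_a(x)$.

**(I) Batch router.** Choose $a$ uniformly from the batch, independently of $g$. Sort the values of $\tau_a$ on the other patches as $\tau_{(1)}>\dots>\tau_{(n-1)}$, and put $\tau_{(0)}=\infty$. Return $w=g+ta$ for any $t\in(\tau_{(l)},\tau_{(l-1)})$. This takes $O(nd+n\log n)$ operations.

**(II) Population router.** Let $\mu$ be a probability measure on $\mathbb S$, and let $\alpha\in(0,1)$. Draw $a\sim\mu$ independently of $g$, and set

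$$t=\inf\big\{t'\in\mathbb R:\ \mu\{x\ne a:\tau_a(x)>t'\}\le\alpha\big\}.$$

Return $w=g+ta$, or $w=-a$ if $t=-\infty$. This kernel is fixed once and then applied to fresh samples.

## 4 Theoretical Results

### 4.1 Key Findings At-a-glance

Table 1 lists the worst-case guarantees.

| Surface containing the patches | Every batch balanced? | Capacity factor |
|---|---|---|
| Sphere or ellipsoid | Yes | $1+\ln l$ routes all patches |
| Any other convex surface, $d\ge3$ | No | Depends on the surface |
| $\ell_p$ sphere, $p\ne2$, large $d$ | No | $e^{\Omega_p(d)}$ can be needed to route half |

*Table 1. The effect of normalization on linear routing.*

### 4.2 Data Model Assumptions and Rationale

**Normalized batches.** The batch results assume only that the patches are distinct and lie on the boundary of a convex body, that is, a compact convex set with nonempty interior. Dividing each patch by a norm puts it on such a boundary. RMS normalization (Zhang & Sennrich, 2019), with nonzero gains and without the stabilizing constant, puts it on an ellipsoid.

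**Labeled data.** Theorem 4.6 uses the following part of the model of Chowdhury et al. (2023). There are two equally likely classes. A sample of class $i\in\{1,2\}$ contains one copy of the discriminative pattern $o_i\in\mathbb S$, where $o_1\ne o_2$. Its other $n-1$ patches are *irrelevant*: they lie in $\mathbb S\setminus\{o_1,o_2\}$ and have the same law in both classes. We do not require them to be independent, clustered, or separated from $o_1$ and $o_2$.

### 4.3 Main Theoretical Results

#### 4.3.1 Balance Guarantee Under Euclidean Normalization

For distinct $a,b\in\mathbb S$, let

$$U_a(b)=\{x\in\mathbb S\setminus\{a\}:\tau_a(x)>\tau_a(b)\}$$

be the set of points that the pivot $a$ ranks ahead of $b$.

**Lemma 4.1 (Reciprocity).** *The random sets $U_a(b)$ and $U_b(a)$ have the same distribution.*

In particular, the rank of $b$ as seen from $a$ has the same law as the rank of $a$ as seen from $b$.

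**Theorem 4.2 (Exact balance).** *For every batch in $\mathbb S$ and every $1\le l<n$, router (I) satisfies*

$$\mathbb P[j\in J(w)]=\frac ln\qquad\text{for all }j\in[n].$$

Gaussian initialization alone has no such guarantee. Place $2l+1$ patches on a circular arc and shrink the arc. With probability tending to one, the Gaussian scores are monotone along the arc, and the middle patch is not selected.

**Corollary 4.3 (Capacity factor).** *Every batch in $\mathbb S$ has the following two properties.*

*(a) With $k$ independent copies of router (I), each patch is dropped with probability $(1-l/n)^k\le e^{-c}$.*

*(b) Some family of routers with $c\le1+\ln l$ drops no patch.*

*The order of the bound in (b) is optimal:*

*(c) For every sufficiently large $l$, there is a batch of $4l$ unit vectors in dimension $\lfloor\ln l\rfloor$ on which every family with $c\le\lfloor\ln l\rfloor/40$ drops a patch.*

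#### 4.3.2 Necessity of Euclidean Normalization

In the plane, every batch on a strictly convex curve is balanced by choosing $l$ consecutive patches at random. One might therefore expect strict convexity to suffice in general. From dimension three on, balance determines the surface up to an affine map.

**Theorem 4.4 (Characterization).** *Let $K\subset\mathbb R^d$ be a convex body, with $d\ge3$. Every batch in $\partial K$ is $l$-balanced for every $l$ if and only if $K$ is an ellipsoid.*

No smoothness or symmetry of $K$ is assumed. In particular, a norm guarantees balance exactly when it comes from an inner product.

The proof uses three tight clusters and a capacity slightly larger than one cluster. A balanced router must then almost always cut through two clusters. This forces the slope of its cutting plane to have a law that is invariant under transport around the triangle of clusters. Such a law must be nondegenerate, and this is possible for all triangles only when $\partial K$ is a quadric.

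For $\ell_p$ normalization we can quantify the failure.

**Theorem 4.5 (Exponential loss).** *For every $p\in[1,\infty]\setminus\{2\}$ there is $\gamma_p>0$ with the following property. For every sufficiently large $d$, there are a batch on the unit sphere of $\ell_p^d$ and a capacity $l$ such that any family of routers with capacity factor $c$ selects at most a fraction*

$$(1+c)\,e^{-\gamma_pd}$$

*of the patches.*

These batches have size exponential in $d$. This is unavoidable for $1<p<\infty$, because strict convexity allows one router per patch, which gives $c=l$.

#### 4.3.3 Routing Guarantee Without Labels

In the labeled model of Section 4.2, let $\mu$ be the law of a uniformly chosen patch of a random sample. This law does not involve the labels.

**Theorem 4.6 (Label-free routing).** *Let $1\le l<n$ and $\lambda,\eta\in(0,1)$. Draw*

$$k\ge\frac{n}{\lambda l}\ln\frac2\eta$$

*independent copies of router (II) with $\alpha=(\lambda l+\frac12)/n$. With probability at least $1-\eta$, for each $i\in\{1,2\}$ some expert receives $o_i$ on all but a $\lambda$ fraction of class $i$, under any tie-breaking rule. If the irrelevant patches of a sample are independent, the exceptional fraction is at most $(\lambda e^{1-\lambda})^l$.*

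The router lemma of Chowdhury et al. (2023) needs only two experts, but it uses labels and requires $l\ge l^*$. Theorem 4.6 removes both requirements at the price of more experts and a small failure probability.

Without labels, order $n/l$ experts are necessary. Take $2n$ orthonormal vectors $e_j^\pm$. Fill position $j$ with $e_j^+$ or $e_j^-$, independently and uniformly, and let the class be the sign in position $j^*$. The unlabeled distribution does not depend on $j^*$. At most $kl$ positions are routed, so for some $j^*$ the discriminative patch is routed with probability at most $kl/n$.

## 5 Conclusion

On Euclidean-normalized patches, linear routers can match the selection probabilities of uniform random sampling. In dimension at least three, no other convex normalization guarantees this. These results concern what routers can achieve and how to construct them. They do not show that gradient training finds balanced routers. It also remains open to determine, for a general norm, how the worst-case loss depends on the norm's geometry.

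## A Proofs of Lemma 4.1, Theorem 4.2 and Corollary 4.3

**Proof of Lemma 4.1.** By (2), $w=g+\tau_a(b)a$ is the unique point of the line $g+\mathbb Ra$ orthogonal to $b-a$, and

$$U_a(b)=\{x\in\mathbb S:\langle w,x\rangle>\langle w,a\rangle\}.$$

Let $R$ be the reflection in $(b-a)^\perp$. It fixes $w$. It also exchanges $a$ and $b$, because they have equal Euclidean norms. Hence $w=Rg+\tau_a(b)b$ is the unique point of $Rg+\mathbb Rb$ orthogonal to $a-b$.

Since $\langle w,a\rangle=\langle w,b\rangle$, the set $U_a(b)$ computed from $g$ equals the set $U_b(a)$ computed from $Rg$. The vectors $g$ and $Rg$ have the same law. ∎

**Proof of Theorem 4.2.** The map $x\mapsto(x-a)/\|x-a\|_2^2$ is injective. By (1), the values $\tau_a(x_j)$ are therefore almost surely distinct. By (2), exactly $l-1$ patches score strictly above the pivot, and all remaining patches score strictly below it. Thus $w$ selects the pivot and the $l-1$ patches with the largest values of $\tau_a$.

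Let $P_{ij}=\mathbb P[j\in J(w)\mid a=x_i]$. For $i\ne j$, this is the probability that $U_{x_i}(x_j)$ contains at most $l-2$ patches. Lemma 4.1 gives $P_{ij}=P_{ji}$. Every row of $P$ sums to $l$, so

$$\mathbb P[j\in J(w)]=\frac1n\sum_iP_{ij}=\frac1n\sum_iP_{ji}=\frac ln.\qquad∎$$

**Proof of Corollary 4.3.** Part (a) follows from independence.

For (b), give each selectable set $J$ the weight $(n/l)\,\mathbb P[J(w)=J]$. Every patch receives weight one, and the total weight is $n/l$. Apply Lemma F.1.

For (c), put $d=\lfloor\ln l\rfloor$ and $n=4l$. Let $\sigma$ be the uniform probability measure on $\mathbb S$. By Lemma F.2, there is a batch whose empirical measure is within $O(d\sqrt{\log d}\,e^{-d/2})$ of $\sigma$ on every intersection of at most $d$ closed halfspaces.

Take unit kernels $w_1,\dots,w_k$ with $k\le d/10$, and set $\theta=1/(4\sqrt d)$. As $d\to\infty$, $\sigma\{x:\langle w_s,x\rangle>\theta\}$ tends to $\mathbb P[\mathcal N(0,1)>1/4]>0.4$. Thus, for large $d$, more than $l$ patches score above $\theta$ under each kernel. Every patch in

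$$D=\{x:\langle w_s,x\rangle\le\theta\text{ for all }s\}$$

is therefore dropped.

Represent a uniform point as $g/\|g\|_2$. We have $\mathbb P[|\mathcal N(0,1)|\le1/8]>e^{-2.4}$, and the Chernoff bound gives $\mathbb P[\|g\|_2^2<d/4]\le(e^{3/4}/4)^{d/2}\le e^{-0.3d}$. Lemma F.3 now yields

$$\sigma(D)\ge\mathbb P\big[|\langle w_s,g\rangle|\le\tfrac18\text{ for all }s\big]-\mathbb P\big[\|g\|_2^2<\tfrac d4\big]\ge e^{-0.24d}-e^{-0.3d}.$$

For large $d$ this exceeds the empirical error, so $D$ contains a patch. Since $c=k/4$, part (c) follows. ∎

## B Proof of Theorem 4.4

Invertible affine maps preserve the family of selectable sets. Theorem 4.2 therefore applies to every ellipsoid.

Conversely, suppose that every batch in $\partial K$ is balanced for every $l$. The boundary contains no segment, since the middle one of three collinear patches cannot be selected when $l=1$. So $K$ is strictly convex.

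Call $q\in\partial K$ *regular* if $K$ has a unique supporting hyperplane at $q$. Regular points are dense in $\partial K$ (Schneider, 2014, Section 2.2). For each regular $q$, choose an affine function $L_q$ that vanishes at $q$ and is positive on $K\setminus\{q\}$. It is unique up to a positive factor. Lemma C.2 below shows that any three distinct regular points satisfy

$$L_{q_1}(q_2)\,L_{q_2}(q_3)\,L_{q_3}(q_1)=L_{q_2}(q_1)\,L_{q_3}(q_2)\,L_{q_1}(q_3). \tag{3}$$

Fix a regular point $q_*$. Rescale each other $L_q$ so that $L_q(q_*)=L_{q_*}(q)$. Applying (3) to $q_*,q,q'$ gives

$$L_q(q')=L_{q'}(q)\qquad\text{for all regular }q,q'.$$

Choose affinely independent regular points $v_0,\dots,v_d$, with barycentric coordinates $\beta_0,\dots,\beta_d$, and define

$$Q(x)=\sum_{i=0}^d\beta_i(x)\,L_{v_i}(x).$$

This is a polynomial of degree at most two. For regular $q$,

$$Q(q)=\sum_i\beta_i(q)L_q(v_i)=L_q(q)=0.$$

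By density, $Q$ vanishes on $\partial K$. It is positive at the centroid $\bar v$ of the $v_i$, which is interior to $K$.

Every line through $\bar v$ meets $\partial K$ on both sides of $\bar v$. On such a line, $Q$ is therefore a strictly concave quadratic that is nonnegative exactly on the chord of $K$. Hence the quadratic part of $Q$ is negative definite, and $K=\{Q\ge0\}$ is an ellipsoid. ∎

## C Lemmas Used to Prove Theorem 4.4

In this section, $K$ is strictly convex and every batch in $\partial K$ is balanced for every $l$. Fix distinct regular points $q_1,q_2,q_3$. By strict convexity they are not collinear, and their centroid $\bar q$ is interior to $K$.

Choose a three-dimensional affine subspace $A$ containing these points, and put $\Sigma=\partial K\cap A$. Let $\Gamma\subset\Sigma$ be the convex curve in which their plane meets $\partial K$.

**Lemma C.1.** *There is a random pair $(I,h)$, where $I$ is uniform on $\{1,2,3\}$ and $h$ is a nonzero affine function on $A$, such that almost surely*

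$$h(q_I)\le0,\qquad h(q_j)=0\quad\text{for }j\ne I, \tag{4}$$

*and such that*

$$\mathbb P[h(x)>0]\le\tfrac13\le\mathbb P[h(x)\ge0]\qquad\text{for all }x\in\Sigma. \tag{5}$$

**Proof.** Let $y_1,y_2,\ldots$ be distinct points of $\Sigma\setminus\Gamma$ that are dense in $\Sigma$. For $r\ge2$, choose disjoint arcs of $\Gamma$ around $q_1,q_2,q_3$, each of diameter at most $1/r$. Place a *run* of $r^2$ patches on each arc, and add the patches $y_1,\dots,y_r$. Set

$$n=3r^2+r,\qquad l=r^2+r+1,$$

so that $l/n\to1/3$.

Take a balanced random selection for this batch. Represent each selected set by an affine function $h_r$ on $A$ that is positive on the set and negative on the other patches. Normalize $h_r$ to have norm one in the four-dimensional space of affine functions.

The selected patches on $\Gamma$ are cyclically consecutive, and there are at least $r^2+1$ of them. They cannot all belong to one run, so they include the two run endpoints on either side of some gap between runs.

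Let $Z$ count the selected patches among the six run endpoints. We have just shown that $Z\ge2$, while balance gives $\mathbb EZ=6l/n\to2$. Therefore $\mathbb P[Z=2]\to1$.

When $Z=2$, two runs each have one selected and one unselected endpoint. Let $I_r$ index the third run, whose endpoints are both unselected. When $Z\ne2$, define $I_r$ arbitrarily. On the event $Z=2$,

$$h_r(q_{I_r})\le O(1/r),\qquad |h_r(q_j)|=O(1/r)\quad\text{for }j\ne I_r.$$

On the same event, $I_r=i$ holds exactly when a specified endpoint of the gap opposite run $i$ is selected. Thus $\mathbb P[I_r=i]\to1/3$.

The pairs $(I_r,h_r)$ take values in a compact space, so a subsequence converges in law to a pair $(I,h)$. Then $I$ is uniform, $h\ne0$, and (4) holds.

For fixed $j$ and all $r\ge j$, balance gives $\mathbb P[h_r(y_j)>0]=l/n$. The portmanteau theorem yields (5) at $y_j$. By Fatou's lemma, $\mathbb P[h(x)>0]$ is lower semicontinuous in $x$, and $\mathbb P[h(x)\ge0]$ is upper semicontinuous. Hence (5) extends to all of $\Sigma$. ∎

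**Lemma C.2.** *The points $q_1,q_2,q_3$ satisfy (3).*

**Proof.** Choose a vector $e$ parallel to $A$ and transverse to the plane of $\Gamma$. Write the points of $A$ as

$$x=u_1q_1+u_2q_2+u_3q_3+ze,\qquad u_1+u_2+u_3=1.$$

**Step 1 (Slopes).** On the event $I=i$, condition (4) says that $h=bz-au_i$, with $a\ge0$ and $(a,b)\ne(0,0)$. Let $T_i$ have the conditional law of $b/a\in[-\infty,\infty]$ given $I=i$. For $x\in\Sigma$, (5) becomes

$$\sum_i\mathbb P[T_i>u_i/z]\le1\le\sum_i\mathbb P[T_i\ge u_i/z]\qquad\text{if }z>0, \tag{6}$$

$$\sum_i\mathbb P[T_i<u_i/z]\le1\le\sum_i\mathbb P[T_i\le u_i/z]\qquad\text{if }z<0. \tag{7}$$

**Step 2 (Matching the slopes at a vertex).** Let $\{i,j,m\}=\{1,2,3\}$, and write $a_{mi}=L_{q_m}(q_i)>0$. On $A$,

$$L_{q_m}=a_{mi}u_i+a_{mj}u_j+b_mz$$

for some real $b_m$. Choose real numbers $s,t$ with

$$a_{mi}s+a_{mj}t+b_m=0,$$

such that $s$ is not an atom of $T_i$ and $t$ is not an atom of $T_j$. This excludes only countably many values of $s$.

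The vector $v=s(q_i-q_m)+t(q_j-q_m)+e$ is tangent to $K$ at $q_m$. Since $q_m$ is regular, the gauge of $K$ centered at $\bar q$ is differentiable there, with derivative zero along $v$. Projecting $q_m\pm\varepsilon v$ radially from $\bar q$ onto $\partial K$ therefore gives points of $\Sigma$ of the form $q_m\pm\varepsilon v+o(\varepsilon)$. As $\varepsilon\downarrow0$, their coordinate $z$ has sign $\pm$, and

$$u_i/z\to s,\qquad u_j/z\to t,\qquad u_m/z\to\pm\infty.$$

Passing to the limit in (6) and (7) gives

$$\mathbb P[T_i>s]+\mathbb P[T_j>t]+\mathbb P[T_m=+\infty]=1,$$

$$\mathbb P[T_i<s]+\mathbb P[T_j<t]+\mathbb P[T_m=-\infty]=1.$$

Adding these equations shows that $T_m$ is almost surely finite. This holds for each $m$. The first equation now reads $\mathbb P[T_i>s]=\mathbb P[T_j<t]$. Since it holds for a dense set of $s$,

$$a_{mi}T_i\ \overset{\mathrm{law}}{=}\ -a_{mj}T_j-b_m. \tag{8}$$

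**Step 3 (Transport around the triangle).** Apply (8) with $(i,j,m)=(1,2,3)$, $(2,3,1)$ and $(3,1,2)$ in turn. For some real $b$, this gives

$$T_1\ \overset{\mathrm{law}}{=}\ -\kappa T_1+b,\qquad\kappa=\frac{a_{32}\,a_{13}\,a_{21}}{a_{31}\,a_{12}\,a_{23}}.$$

Suppose that $\kappa\ne1$. Then the map $t\mapsto-\kappa t+b$ or its inverse is a strict contraction, so its only invariant probability law on $\mathbb R$ is a point mass. By (8), each $T_i$ is then almost surely equal to a constant $t_i$.

Consider

$$W=\{x\in A:\ u_i>t_iz\text{ for }i=1,2,3\}.$$

This convex set contains $\bar q$. It is unbounded, being a nonempty set defined by three affine inequalities in a three-dimensional space. Hence it contains a point $x\in\Sigma$. At that point $h(x)<0$ almost surely, which contradicts (5). Thus $\kappa=1$, which is (3). ∎

## D Proof of Theorem 4.5

Appending a coordinate equal to $1$ to every patch turns an example for $p=1$ into an example for $p=\infty$. We may therefore assume $p<\infty$.

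Let $M$ be a sufficiently large power of two, depending only on $p$. Put $B=M$ if $p<2$, and $B=M^4$ if $p>2$. Let $s=\lfloor d/B\rfloor$. Since patches can be padded with zeros, we may assume $d=Bs$.

**Step 1 (Two families of unit vectors).** Let $H$ contain all vectors with exactly $s$ nonzero entries, each equal to $\pm s^{-1/p}$.

If $p>2$, we enlarge $H$. Divide the coordinates into $s$ blocks of length $B$, and fix a $B\times B$ Hadamard matrix. Add every vector whose restriction to each block is $\pm d^{-1/p}$ times a row of this matrix. In both cases,

$$2^s\le|H|\le(2eB)^s+(2B)^s\le(8B)^s.$$

Next, divide the coordinates into $Ms$ groups of length $B/M$. Let $V$ consist of the vectors with exactly one nonzero entry in each group, equal to $\pm(Ms)^{-1/p}$.

All vectors in $H\cup V$ have $\ell_p$ norm one. The function $N(w)=\max_{x\in H}\langle w,x\rangle$ is a norm.

**Step 2 (Few points of $V$ compete with $H$).** We claim that if $N(w)=1$ and $v$ is uniform on $V$, then

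$$\mathbb P[\langle w,v\rangle\ge\tfrac12]\le|H|^{-3}. \tag{9}$$

The $s$ largest absolute entries of $w$ sum to at most $s^{1/p}$. Let $w'$ be obtained by setting these entries to zero. Then

$$\|w'\|_\infty\le s^{1/p-1},\qquad\langle w-w',v\rangle\le M^{-1/p}\le\tfrac14.$$

The variable $\langle w',v\rangle$ is a sum of independent centered terms, one per group. Each term is at most $M^{-1/p}/s$ in absolute value, and the total variance is

$$\rho=(Ms)^{-2/p}\,\frac MB\,\|w'\|_2^2.$$

If $p<2$, then $\|w'\|_2^2\le Ms\cdot s^{2/p-2}$, so $\rho\le M^{1-2/p}/s$.

If $p>2$, write $w_b$ for the restriction of $w$ to block $b$. By orthogonality, some Hadamard row has absolute inner product at least $\|w_b\|_2$ with $w_b$. Thus $N(w)=1$ implies $\sum_b\|w_b\|_2\le d^{1/p}$, and

$$\|w'\|_2^2\le\max_b\|w_b'\|_2\sum_b\|w_b\|_2\le\sqrt B\,s^{1/p-1}(Bs)^{1/p}.$$

With $B=M^4$, this gives $\rho\le M^{2/p-1}/s$.

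Let $\xi=\min\{1/p,\,|1-2/p|\}>0$. In both cases, the variance and the bound on each term are at most $M^{-\xi}/s$. Lemma F.4 gives

$$\mathbb P[\langle w',v\rangle\ge\tfrac14]\le e^{-sM^\xi/35}\le(8B)^{-3s}$$

once $M$ is large enough. This proves (9).

**Step 3 (The batch).** Set $l=|V|$. Replace each point of $H$ by $l$ nearby copies, and each point of $V$ by $|H|(|H|-1)$ nearby copies. Then $n=l|H|^2$. Choose all copies distinct, on the $\ell_p$ sphere, and so close to their originals that the score under any $w$ changes by at most $N(w)/4$.

Scale a router so that $N(w)=1$. The $l$ copies of its best point in $H$ score at least $3/4$, so every selected patch scores at least $3/4$. A copy of $v\in V$ can therefore be selected only if $\langle w,v\rangle\ge1/2$. By (9), the router selects at most $n|H|^{-3}$ copies of points of $V$.

A family with capacity factor $c$ has $c|H|^2$ routers. Together they select at most $cn/|H|$ copies of points of $V$. The batch contains only $n/|H|$ copies of points of $H$. The selected fraction is thus at most

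$$(1+c)/|H|\le(1+c)\,2^{-\lfloor d/B\rfloor}.\qquad∎$$

## E Proof of Theorem 4.6

For the output of router (II), define

$$C=\{x\in\mathbb S:\langle w,x\rangle>\langle w,a\rangle\}=\{x\in\mathbb S\setminus\{a\}:\tau_a(x)>t\}.$$

The identity also holds when $t=-\infty$. By the definition of $t$ and monotone convergence, $\mu(C)\le\alpha$. We first show that

$$\mathbb P[o\in C]\ge\alpha-\mu(\{o\})\qquad\text{for every }o\in\mathbb S. \tag{10}$$

Put $\beta=\alpha-\mu(\{o\})$, and assume $\beta>0$. For $a\ne o$, equation (1) and Fubini's theorem show that, almost surely, the points $x\notin\{a,o\}$ with $\tau_a(x)=\tau_a(o)$ have $\mu$-measure zero. Hence $\mu(U_a(o))<\beta$ implies

$$\mu\{x\ne a:\tau_a(x)\ge\tau_a(o)\}<\alpha.$$

This gives $t<\tau_a(o)$, so $o\in C$. By Lemma 4.1,

$$\mathbb P[o\in C]\ge\mathbb P[a\ne o,\ \mu(U_a(o))<\beta]=\mathbb P[a\ne o,\ \mu(U_o(a))<\beta].$$

Condition on $g$ in the last expression. Let $\nu$ be the image under $\tau_o$ of $\mu$ restricted to $\mathbb S\setminus\{o\}$. Its total mass exceeds $\beta$. The conditional probability is $\nu(E)$, where

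$$E=\{r\in\mathbb R:\nu((r,\infty))<\beta\}.$$

This is an upper ray with a finite endpoint $r_0$. If $r_0\notin E$, then $\nu(E)=\nu((r_0,\infty))\ge\beta$. If $r_0\in E$, then $\nu(E)=\lim_{r\uparrow r_0}\nu((r,\infty))\ge\beta$. This proves (10).

In the labeled model, $\mu(\{o_i\})=1/(2n)$. By (10), the cap $C$ of each router contains $o_i$ with probability at least $\lambda l/n$. With probability at least $1-2e^{-k\lambda l/n}\ge1-\eta$, each of $o_1,o_2$ lies in the cap of some router.

Fix a router with $o_i\in C$. Let $Z$ count the irrelevant patches of a fresh sample that lie in $C$. Its law is the same in both classes, so

$$\mathbb EZ\le n\mu(C)-\tfrac12\le\lambda l.$$

If a sample of class $i$ has $Z<l$, then at most $l$ of its patches lie in $C$. These patches include $o_i$, and they strictly outscore every patch outside $C$. Hence $o_i$ is routed.

Markov's inequality gives $\mathbb P[Z\ge l]\le\lambda$. If the irrelevant patches are independent, then

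$$\mathbb P[Z\ge l]\le\lambda^l\,\mathbb E\lambda^{-Z}\le\lambda^l e^{(1/\lambda-1)\mathbb EZ}\le(\lambda e^{1-\lambda})^l.\qquad∎$$

## F Auxiliary Lemmas

**Lemma F.1 (Lovász, 1975).** *Suppose that subsets of a finite set, each of size at most $l$, carry nonnegative weights of total $W$, and that every point receives weight at least one. Then at most $(1+\ln l)W$ of the subsets cover all points.*

**Lemma F.2 (Blumer et al., 1989; Vershynin, 2018, Section 8.3).** *Intersections of at most $d$ closed halfspaces in $\mathbb R^d$ have VC dimension $v=O(d^2\log d)$. For $n$ independent samples from any distribution, the expected largest difference between empirical and true measure over this class is $O(\sqrt{v/n})$.*

**Lemma F.3 (Šidák, 1967).** *For a centered Gaussian vector $(Z_1,\dots,Z_k)$ and $t>0$,*

$$\mathbb P[\,|Z_s|\le t\text{ for all }s\,]\ge\prod_s\mathbb P[\,|Z_s|\le t\,].$$

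**Lemma F.4 (Bernstein's inequality; Vershynin, 2018, Section 2.8).** *Let $Y$ be a sum of independent centered variables, each at most $b$ in absolute value, with total variance $\rho$. For $t>0$,*

$$\mathbb P[Y\ge t]\le\exp\Big(-\frac{t^2}{2\rho+2bt/3}\Big).$$
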